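# On the Space and Randomness of Robust Sketches for Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch that is reused on adaptively chosen inputs gradually reveals its random seed. We determine how fast this must happen for $\ell_2$-heavy hitters with parameter $k$. Every linear sketch with $d$ rows and an $r$-bit seed, where $k\le d\ll n$, fails within
$$O\big(1+\min\{r,\,d/k\}+dr/k^2\big)$$
adaptive queries, whatever the estimator. The same holds for every composable sketch of $d$ bits. A matching construction shows that the bound is tight, up to polylogarithmic factors, for all $r\le d$. Hence the space needed for $m$ adaptive queries, seed included, is $\widetilde\Theta(\min\{n,k\sqrt m\})$, and the robust sketch of Cohen, Lyu, Nelson, Sarlós, Shechner and Stemmer is optimal. It also follows that no estimator makes the classical `CountSketch`, with its usual hash functions, robust at depths below $k/\log n$.

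## 1 Introduction

A randomized sketch is specified by a seed that is drawn once and applied to many inputs. Sharing the seed is what allows sketches of separate data sets to be merged. It is also a weakness. When inputs are chosen in response to earlier outputs, they become correlated with the seed, and the usual guarantees lapse. This has been studied in adaptive data analysis [DFH+15], in streaming [BJWY22, HKM+20], and for linear sketches [HW13].

We consider the recovery of the $\ell_2$-heavy hitters of $v\in\mathbb R^n$, namely the keys $i$ with $v[i]^2>\frac1k\|v_{\mathsf{tail}[k]}\|_2^2$. On non-adaptive inputs, `CountSketch` [CCF02] finds them with $O(k\log n)$ linear measurements and a seed of $O(\log^2 n)$ bits. Cohen et al. [CLN+22] studied the following adaptive game. A seed $\rho$ is drawn, and then in each round $q\in[m]$:

- An `Analyst`, who has seen the earlier answers, picks a vector $v_q$.
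- An estimator receives $\mathtt{Sketch}_\rho(v_q)$ and answers with a set $K_q$ of $O(k)$ keys, which should include every heavy hitter of $v_q$.

Using a fresh copy of `CountSketch` in each round costs $\widetilde O(km)$ space. Aggregating copies with differential privacy [HKM+20] costs $\widetilde O(k^{1.5}\sqrt m)$. Cohen et al. reduced this to $\widetilde O(k\sqrt m)$ with a variant, `BCountSketch`, in which every bucket has its own seed. They also broke the median estimator for `CountSketch` of depth $\ell$ with $O(\ell)$ queries.

Later attacks account for the factor $\sqrt m$. Quadratically many queries produce a biased input for `CountSketch` [CNSS23] and for any linear sketch [ACS25], although a specialized estimator might still answer that input correctly. Cohen and Stemmer [CS26] force every estimator of the norm to err by a factor $1\pm\Omega(\alpha)$ within $\widetilde O(d+\alpha^2d^2)$ queries to a sketch with $d$ rows. These attacks use a single signal coordinate, and they do not account for the factor $k$. Even at $\alpha=k^{-1/2}$, the last bound corresponds to size about $\sqrt{km}$. Indeed, for norm estimation at that accuracy, $\widetilde O(k)$ bits support $k$ adaptive queries [GLL+26].

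Two questions therefore remain. Is $k\sqrt m$ the right amount of space for heavy hitters? And was it necessary to modify `CountSketch`, or would a better estimator have been enough?

### 1.1 Our Contributions

We answer both by treating the seed as a resource. We list the results and then describe the ideas behind them.

1. **An attack on all sketches and all estimators.** A linear sketch with $d$ rows and a seed of entropy $r$ fails within $O(1+\min\{r,d/k\}+dr/k^2)$ queries (Theorem 3.1). The estimator may have unlimited memory, time and private randomness. The bound extends to arbitrary composable sketches of $d$ bits on integer vectors (Theorem 3.2).

2. **A matching sketch.** A version of `BCountSketch` with an $r$-bit seed, $r\le d$, answers $\widetilde\Omega(dr/k^2)$ adaptive queries with a stateless estimator (Theorem 5.1). Fresh copies supply the term $\min\{r,d/k\}$. The tradeoff between size, seed length and robustness is thus determined for $r\le d$ (Corollary 5.2).

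3. **The optimal space.** The sketch and its seed together need $\widetilde\Theta(\min\{n,k\sqrt m\})$ space (Corollaries 3.3 and 5.2). In particular, $\widetilde O(k)$ bits support only polylogarithmically many adaptive heavy-hitter queries, in contrast with the $k$ norm queries above.

4. **The robustness of `CountSketch` itself.** For width $\Theta(k)$ and size $\Theta(k\ell)$ we obtain the last column of the following table (Corollary 3.4).

| Sketch | Seed bits | Rounds known to be achievable | Attack on every estimator |
|---|---|---|---|
| `CountSketch`, $O(1)$-wise independent hashing | $O(\ell\log n)$ | $\widetilde\Omega(\ell+\ell^2/k)$ [HKM+20] | $O(\ell+\ell^2\log n/k)$ |
| `BCountSketch` | $O(k\ell\log n)$ | $\widetilde\Omega(\ell^2)$ [CLN+22] | $O(\ell^2\log n)$ |

For $\ell\le k/\log n$, every estimator for the classical sketch falls to $O(\ell)$ queries, just as the median does. The $\sqrt k$ improvement of [CLN+22] cannot be obtained without additional randomness.

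#### 1.1.1 Our attack

Scale the tail to have norm $1$. A sketch with $d$ rows locates a typical entry to within about $1/\sqrt d$, while the reporting threshold is about $1/\sqrt k$. One expects the decision on a borderline key to reveal about $k/d$ bits about the seed. A query can contain $k$ borderline keys, which suggests $k^2/d$ bits per query and $dr/k^2$ queries in all. Two obstacles stand between this heuristic and a proof.

**First obstacle.** The contributions of different keys need not add up. An estimator that answers from a fresh copy of `CountSketch` reveals only polylogarithmically many bits. However, it also exposes about $k$ rows of the sketch. We therefore track two quantities: the entropy of the seed, and the variance of certain vectors in the kernel of the sketching matrix, both conditioned on the attacker's view. We prove that every reliable answer uses up one of them.

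**Second obstacle.** The estimator is arbitrary and can coordinate its decisions on different keys. We handle all keys together with a random walk. Fix an answer. Repeatedly draw a seed that could have produced this answer, and resample the part of the query that this seed cannot see. The walk stays consistent with the answer, so it remembers which keys were heavy. But if the answer says little about the seed, the seeds along the walk resemble independent ones, and $O(d/k)$ independent seeds erase that memory.

Our queries are Gaussian, with a covariance that adapts to what has been learned about the kernel. That idea goes back to Hardt and Woodruff [HW13] and is central to [CS26]. Our passage from composable to linear sketches is an elementary form of the lattice reductions in [LNW14, GLW+25].

#### 1.1.2 Our robust sketch with a short seed

We keep the buckets and the sign-alignment test of [CLN+22], but derive the buckets from $d/g$ short seeds, each serving a group of $g$ buckets. The contribution of a group to the relevant counts differs from its mean by $\widetilde O(\sqrt g)$ in Euclidean norm. Gaussian noise of magnitude $\widetilde O(\sqrt{gm})$ therefore hides the group for $m$ rounds. The analysis combines the moment method of [DFH+15], per-record accounting in the spirit of [FZ21], and noise calibrated to variance in the spirit of [FS18].

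#### 1.1.3 Scope and alternatives

The `Analyst` in our attack knows the design of the sketch and of the estimator, but not their random choices, and is computationally unbounded. This is the model in which the guarantees of [HKM+20, CLN+22] hold. Against efficient analysts, a cryptographic generator can stand in for a long seed. We make no tightness claim for $r>d$, where the seed dominates the space, so we do not determine the number of rows needed when randomness is free.

Composability also matters. Streaming algorithms that draw new random bits as they run can find heavy hitters robustly in $\mathrm{poly}(k,\log n)$ space [GLW+26]. The costs of adaptivity in randomness and in space have been studied in other models in [HK18] and [DSWZ23].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The vector $v_{\mathsf{tail}[k]}$ is $v$ with its $k$ entries of largest magnitude set to zero, and $v_{-i}$ is $v$ with entry $i$ set to zero. Note that $\|v_{\mathsf{tail}[k]}\|\le\|v_{-i}\|$. Mutual information and KL divergence are in nats. Tildes hide factors polylogarithmic in $n$ and $m$.

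**Definition 2.1** (heavy hitters). A key $i$ is a heavy hitter of $v$ if $v[i]^2>\frac1k\|v_{\mathsf{tail}[k]}\|^2$. An answer $K\subseteq[n]$ is *correct* if it contains every heavy hitter and $|K|\le\gamma k$.

Here $\gamma$ is a fixed positive integer. The attacks work for every $\gamma$, with constants that depend on it. The constructions take $\gamma$ to be a sufficiently large constant.

**Definition 2.2** (sketches). A *seed* is a random variable $\rho$ with values in a finite set $\Omega$. We write $r$ for an upper bound on its Shannon entropy in bits, such as its length.

- A *linear sketch of size $d$* maps $v\in\mathbb R^n$ to $A_\rho v$, where each $A_\omega$, $\omega\in\Omega$, is an arbitrary real $d\times n$ matrix.
- A *composable sketch of size $d$* on $\mathcal X=\{-W,\dots,W\}^n$ is a family of maps $\mathtt{Sketch}_\omega:\mathcal X\to\{0,1\}^d$. Whenever $x,y,x+y\in\mathcal X$, the sketch of $x+y$ must be determined by $\omega$ and the sketches of $x$ and $y$.

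**Definition 2.3** (robustness). An *estimator* computes $K_q$ from $\rho$, the sketches of $v_1,\dots,v_q$, and private randomness. A sketch and an estimator are *robust for $m$ rounds* if, for every `Analyst`, all $m$ answers are correct with probability at least $2/3$.

### 2.1 `CountSketch`, `BCountSketch` and sign alignment

A *bucket of width $b$* is a random vector $\mu\in\{-1,0,1\}^n$ with $\mu[i]=h(i)h'(i)$. The selectors $h(i)\in\{0,1\}$ have mean $1/b$ and are at least 3-wise independent. The signs $h'(i)$ are uniform, at least 5-wise independent, and independent of $h$.

`BCountSketch` measures $\langle\mu_j,v\rangle$ for $d$ independent buckets. `CountSketch` of depth $\ell$ has $\ell$ independent rows, each of which partitions the keys among $b$ buckets using one hash function and one sign function.

For $\epsilon\in\{-1,1\}$, the *alignment probability* is
$$p^\epsilon(v,i)=\Pr\big[\epsilon\,\mu[i]\langle\mu,v\rangle>0\ \big|\ \mu[i]\ne0\big].$$

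**Lemma 2.4** ([CLN+22, Appendix A]). *Let $b\ge900k$. If $i$ is a heavy hitter of $v$, then $\max_\epsilon p^\epsilon(v,i)\ge399/400$. If at least $50b$ other keys have magnitude at least $|v[i]|$, then $\max_\epsilon p^\epsilon(v,i)\le59/60$.*

## 3 Attack Strategy

For a sufficiently large constant $C=C(\gamma)\ge800$, put
$$m_0=\Big\lceil C\Big(1+\min\Big\{r,\frac dk\Big\}+\frac{dr}{k^2}\Big)\Big\rceil .$$

**Theorem 3.1.** *Let $k\le d\le n/C$. For every linear sketch of size $d$ with seed entropy at most $r$, and every estimator, some `Analyst` obtains an incorrect answer within $m_0$ rounds with probability at least $0.9$.*

**Theorem 3.2.** *The same holds, with probability at least $0.88$, for every composable sketch of size $d$ with $W\ge800\,m_0^{3/2}n^3$.*

Both theorems are proved in Section 4.

**Corollary 3.3** (space). *Let $n\ge Ck$ and $m\ge4C$. A linear sketch, or a composable sketch with $W\ge n^7$, that is robust for $m$ rounds with some estimator has $d+r=\Omega(\min\{n,k\sqrt m\})$.*

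*Proof.* Let $x=\max\{d,r,k\}$. If $x>n/C$, then $\max\{d,r\}>n/C$ and we are done. Otherwise pad the sketch to size $x$. Then $m_0\le4Cx^2/k^2\le n^2$, so the condition on $W$ holds. Robustness forces $m<m_0$, and thus $x>k\sqrt{m/(4C)}\ge k$. In particular $x=\max\{d,r\}$. ∎

**Corollary 3.4** (classical sketches). *Let $k\le b=O(k)$ and $n\ge Cb\ell$. Consider `CountSketch` of width $b$ and depth $\ell$, with $t$-wise independent hash functions described by $O(t\log n)$ bits each. With any estimator, it fails within $O(\ell+t\ell^2\log n/k)$ rounds with probability at least $0.9$. For `BCountSketch` of size $b\ell$ with $O(\log n)$ seed bits per bucket, $O(\ell^2\log n)$ rounds suffice.*

*Proof.* Apply Theorem 3.1 with $d=b\ell$ and with $r=O(t\ell\log n)$ or $r=O(b\ell\log n)$. ∎

Thus `CountSketch` needs $\widetilde\Omega(k)$-wise independence before it can match the quadratic robustness of `BCountSketch`.

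**Signal keys.** Let $\Pi_\omega$ be the orthogonal projection onto $\ker A_\omega$. Since $\mathrm{Id}-\Pi_\omega$ is a projection of rank at most $d$,
$$\sum_{i\in[n]}\mathbb E\|e_i-\Pi_\rho e_i\|^2\le d.$$
Put $s=4\gamma k$ and $\sigma^2=s/n$. Let $S$ consist of the $s$ keys with the smallest terms in this sum, and let $J$ be the $n\times s$ matrix with columns $e_i$, $i\in S$. Define
$$Z_\omega=\Pi_\omega J,\qquad D_\omega=Z_\omega-J .$$
The columns of $Z_\omega$ are invisible to $A_\omega$, and on average they are close to those of $J$:
$$A_\omega Z_\omega=0,\qquad \mathbb E\|D_\rho\|_F^2\le\sigma^2d. \tag{1}$$

**Attack description.** In each round the `Analyst` does the following.

1. Compute the conditional distribution $\pi$ of $\rho$, given its own earlier random choices and the recorded answers.
2. Draw independent standard Gaussian vectors $z\in\mathbb R^n$ and $y_\omega\in\mathbb R^S$ for $\omega\in\Omega$.
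3. Submit the query
$$v=\sigma z+\sum_{\omega\in\Omega}\sqrt{\pi(\omega)}\,Z_\omega y_\omega. \tag{2}$$
4. Record the answer $K$. An answer with more than $\gamma k$ keys is recorded as $\emptyset$.

We write $w=(z,(y_\omega)_\omega)$ for the randomness of the round, and $v=Gw$ for the linear map (2). The *signal* is
$$t=\sum_\omega\sqrt{\pi(\omega)}\,y_\omega=U^\top w .$$
The matrix $U$ has orthonormal columns, so $t$ is a standard Gaussian vector in $\mathbb R^S$.

**Misses.** Put $\theta=10\sqrt\gamma+4$. Call $i\in S$ *marked* if $v[i]\ge\theta-1$ and $\|v_{-i}\|\le10\sqrt{\gamma k}$. A marked key is a heavy hitter of every $v'$ with $\|v'-v\|\le1$, because
$$v'[i]\ge10\sqrt\gamma+2>\|v'_{-i}\|/\sqrt k .$$
A round is a *miss* if the recorded answer omits a marked key. The estimator's answer in such a round is incorrect. We will show that a miss occurs within $m_0$ rounds with probability at least $0.9$.

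## 4 Proofs for the attack

### 4.1 Tools from probability and information theory

We use four standard facts. See [BLM13] for the first three.

- *Entropy inequality.* For distributions $P,Q$ and $\lambda>0$, $\ \lambda\,\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{\lambda F}$.
- *Pinsker's inequality.* $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- *Gaussian concentration.* If $F$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2a^2/2}$.
- *Gebelein's inequality.* If $X,X'$ are jointly Gaussian standard variables, $\mathbb E\phi(X)=0$ and $|\phi|\le1$, then $\mathbb E[\phi(X)\phi(X')]\le|\mathbb E[XX']|$. This follows from the Hermite expansion of $\phi$.

### 4.2 Proof overview of Theorem 3.1

Section 4.3 shows that an answer that is informative about the signal must reveal something about the sketch. Either it reveals $\Omega(k^2/d)$ nats about the seed, or it reveals $\Omega(1)$ nats and also reduces the conditional variance of $Z_\rho/\sigma$ by $\Omega(k)$. Section 4.4 shows that an answer that rarely misses is informative. Section 4.5 adds up these costs. The entropy starts at no more than $r$, and by (1) the variance starts at no more than $d$.

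### 4.3 The cost of an informative answer

Consider the following setting. The seed $\rho\sim\pi$ and the standard Gaussian vector $w$ are independent. Each $P_\omega$ is an orthogonal projection. The random variable $K$ takes finitely many values and is conditionally independent of $w$ given $(\rho,P_\rho w)$.

The matrix $U$ has $s$ orthonormal columns. The matrices $Y_\omega$ have the same shape as $U$, and $\bar Y=\mathbb EY_\rho$. For some $L\ge1$ and all $\omega$, we assume
$$P_\omega Y_\omega=0,\qquad P_\omega U=P_\omega\bar Y,\qquad \mathbb E\,Y_\rho Y_\rho^\top\preceq\mathrm{Id},\qquad \mathbb E\|Y_\rho\|_F^2\le Ls. \tag{3}$$
Define
$$\mathcal I=I(\rho\,;\,w,K),\qquad \mathcal V=\mathbb E\big\|\mathbb E[Y_\rho\mid w,K]-\bar Y\big\|_F^2 .$$

**Lemma 4.1.** *For every $\alpha\in(0,1]$ there is $c=c(\alpha)>0$ with the following property. Let $\phi:\mathbb R\to[-1,1]$ be 1-Lipschitz with mean zero under the standard Gaussian, and apply it to vectors entrywise. If*
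$$\mathbb E\big\|\mathbb E[\phi(U^\top w)\mid K]\big\|^2\ge\alpha s, \tag{4}$$
*then at least one of the following holds:*

- *(A) $\mathcal I\ge cs/L$.*
- *(B) $\mathcal I\ge c$ and $\mathcal V\ge cs$.*

*Proof.* Put $\beta=\alpha^2/4$, $c=\beta^4/48$ and $T=\lfloor4L/\beta^2\rfloor+2\le6L/\beta^2$. Suppose that both (A) and (B) fail. The failure of (A) gives
$$T\mathcal I\le\beta^2s/8\le\alpha^2s/32. \tag{5}$$

**The walk.** Draw $(w_0,K)$ from the law of $(w,K)$. For $j=1,\dots,T$, draw $\rho_j$ from the conditional law of $\rho$ given $w=w_{j-1}$ and $K$. Write $P_j=P_{\rho_j}$ and set
$$w_j=P_jw_{j-1}+(\mathrm{Id}-P_j)\xi_j,$$
where $\xi_j$ is a fresh standard Gaussian vector. By the conditional independence assumption, this step resamples $w$ from its law given $(\rho,P_\rho w,K)$. By induction, both $(w_{j-1},\rho_j,K)$ and $(w_j,\rho_j,K)$ have the law of $(w,\rho,K)$.

Define
$$F_j=\big\langle\phi(U^\top w_0),\,\phi(U^\top w_j)\big\rangle,\qquad B_j=P_j\cdots P_1U,\qquad M_j=U^\top B_j .$$
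The matrices $B_j$ and $M_j$ have operator norm at most $1$ and Frobenius norm at most $\sqrt s$.

**The walk remembers the signal.** Condition on $K$. Then $(w_j)$ is a stationary Markov chain with transition operator $\mathcal C^*\mathcal C$, where $\mathcal Cf=\mathbb E[f(w)\mid\rho,P_\rho w,K]$. This operator is self-adjoint, positive semidefinite, and fixes constants. Splitting $f$ into its mean and a centered part gives
$$\mathbb E[f(w_0)f(w_j)\mid K]\ge\mathbb E[f(w)\mid K]^2 .$$
Apply this to each entry of $\phi(U^\top w)$ and use (4):
$$\mathbb EF_j\ge\alpha s\qquad(1\le j\le T). \tag{6}$$

**Comparison with independent seeds.** The *free walk* is defined in the same way, except that each $\rho_j$ is drawn from $\pi$ independently of the past. By the chain rule and stationarity, the KL divergence of the walk from the free walk is exactly $T\mathcal I$.

In the free walk, condition on $\rho_1,\dots,\rho_T$. Then $U^\top w_j$ and $U^\top w_0$ are jointly Gaussian, each is standard, and their cross-covariance is $M_j$. By Gebelein's inequality, the conditional mean of $F_j$ is at most $\sum_i|M_j[i,i]|\le\sqrt s\,\|M_j\|_F$.

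Each of these two vectors is the image of the standard Gaussian vector $(w_0,\xi_1,\dots,\xi_j)$ under a matrix with orthonormal rows. So $F_j$ is a $2\sqrt s$-Lipschitz function of that vector. Hence, for $\lambda>0$,
$$\mathbb E_{\rm free}\exp\big(\lambda(F_j-\sqrt s\,\|M_j\|_F)\big)\le e^{2\lambda^2s}.$$
We return to the original walk by the entropy inequality with $\lambda=\alpha/8$. Using (5),
$$\mathbb E\big[F_j-\sqrt s\,\|M_j\|_F\big]\le\frac{8T\mathcal I}{\alpha}+\frac{\alpha s}4\le\frac{\alpha s}2 .$$
Together with (6) and Jensen's inequality, this yields
$$\mathbb E\|M_j\|_F^2\ge\beta s\qquad(1\le j\le T). \tag{7}$$

**Each step shrinks $B_j$.** Fix $1\le j<T$ and define
$$x_j(\omega)=\langle Y_\omega M_j,B_j\rangle=\langle M_j,Y_\omega^\top B_j\rangle=\langle Y_\omega,B_jM_j^\top\rangle .$$
Since $B_j=P_jB_j$, the second condition in (3) gives $\bar Y^\top B_j=U^\top B_j=M_j$. Using also the third condition,
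$$\sum_\omega\pi(\omega)x_j(\omega)=\|M_j\|_F^2,\qquad \sum_\omega\pi(\omega)x_j(\omega)^2\le\|M_j\|_F^2\|B_j\|_F^2\le s^2. \tag{8}$$
We claim that
$$\mathbb E|x_j(\rho_{j+1})|\ge\beta s/2. \tag{9}$$
Let $\pi'$ be the conditional law of $\rho_{j+1}$ given the walk up to time $j$. It is the law of $\rho$ given $w=w_j$ and $K$. Since (B) fails, there are two cases.

*Case 1: $\mathcal V<cs$.* By stationarity, $\mathbb E\|\sum_\omega\pi'(\omega)Y_\omega-\bar Y\|_F^2=\mathcal V$. Also $\|B_jM_j^\top\|_F\le\sqrt s$. By (7), (8) and Cauchy–Schwarz,
$$\mathbb E\,x_j(\rho_{j+1})\ge\beta s-\sqrt{\mathcal Vs}\ge\beta s/2 .$$

*Case 2: $\mathcal I<c$.* Put $a=s/\beta$. Every real $x$ satisfies $\min\{|x|,a\}\ge x-x^2/(4a)$. So (7) and (8) give
$$\mathbb E\sum_\omega\pi(\omega)\min\{|x_j(\omega)|,a\}\ge3\beta s/4 .$$
By stationarity and the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(\pi',\pi)\le\sqrt{\mathcal I/2}\le\beta^2/4$. Replacing $\pi$ by $\pi'$ therefore lowers the left side by at most $a\beta^2/4=\beta s/4$. This proves (9).

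Since $P_\omega Y_\omega=0$,
$$|x_j(\rho_{j+1})|=\big|\langle Y_{\rho_{j+1}}M_j,(\mathrm{Id}-P_{j+1})B_j\rangle\big|\le\|Y_{\rho_{j+1}}\|_F\,\|(\mathrm{Id}-P_{j+1})B_j\|_F .$$
The marginal law of $\rho_{j+1}$ is $\pi$. By (9), Cauchy–Schwarz and the last condition in (3),
$$\mathbb E\big[\|B_j\|_F^2-\|B_{j+1}\|_F^2\big]=\mathbb E\|(\mathrm{Id}-P_{j+1})B_j\|_F^2\ge\frac{\beta^2s}{4L}.$$
Summing over $1\le j<T$ gives $(T-1)\beta^2s/(4L)\le s$, which contradicts the choice of $T$. ∎

### 4.4 Correct answers are informative

Let $\chi(x)=\min\{1,\max\{0,x-\theta\}\}$, let $p>0$ be its mean under the standard Gaussian, and put $\phi=\chi-p$ and $\eta=p/24$. These depend only on $\gamma$. Since $k\le d\le n/C$, for large $C$ we have $20d/n\le\eta$ and $s/n\le\eta$.

Call a distribution $\pi$ on $\Omega$ *regular* if $\sum_\omega\pi(\omega)\|D_\omega\|_F^2\le20\sigma^2d$.

**Lemma 4.2.** *Let $v$ be drawn as in (2) with $\pi$ regular. Let $K$ be a random set of at most $\gamma k$ keys that omits a marked key with probability at most $p/4$. Then (4) holds with $\alpha=p^2/4$.*

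*Proof.* Write $v=Jt+\sigma z+u$, where $u=\sum_\omega\sqrt{\pi(\omega)}D_\omega y_\omega$. Regularity gives $\mathbb E\|u\|^2\le\eta s$. Recall that $5\sqrt s=10\sqrt{\gamma k}$. If $t[i]\ge\theta$ and $i$ is not marked, then one of the following events occurs.

1. $\|(Jt+\sigma z)_{-i}\|>4\sqrt s$. This event is independent of $t[i]$. The squared norm has mean at most $2s$, so the event has probability at most $1/8$.
2. $\|u\|>\sqrt s$. This has probability at most $\eta$.
3. $|\sigma z[i]+u[i]|>1$. Summed over $i\in S$, these probabilities are at most $\sigma^2s+\mathbb E\|u\|^2\le2\eta s$.

Therefore
$$\mathbb E\sum_{i\in S\text{ unmarked}}\chi(t[i])\le s(p/8+3\eta)=sp/4 .$$
Marked keys outside $K$ contribute at most a further $sp/4$ to the total $\mathbb E\sum_{i\in S}\chi(t[i])=sp$. As $|K|\le s/4$,
$$\mathbb E\sum_{i\in S\cap K}\phi(t[i])\ge\frac{sp}2-\frac{sp}4=\frac{sp}4 .$$
By Cauchy–Schwarz, the left side is at most $\sqrt{s/4}\,\big(\mathbb E\|\mathbb E[\phi(t)\mid K]\|^2\big)^{1/2}$. Squaring gives the claim. ∎

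### 4.5 Summing over the rounds

*Proof of Theorem 3.1.* Let $\mathcal F_q$ be the `Analyst`'s view after $q$ rounds, which consists of its Gaussian vectors and the recorded answers. Let $\bar Z_q=\mathbb E[Z_\rho\mid\mathcal F_q]$. Call round $q$ *regular* if the law $\pi$ of $\rho$ given $\mathcal F_{q-1}$ is regular.

The sequence $\mathbb E[\|D_\rho\|_F^2\mid\mathcal F_q]$ is a nonnegative martingale whose mean is at most $\sigma^2d$, by (1). By the maximal inequality, all rounds are regular with probability at least $0.95$.

**One round.** Condition on $\mathcal F_{q-1}$ and suppose that round $q$ is regular. We verify the setting of Section 4.3. Let $P_\omega$ be the orthogonal projection onto the row space of $A_\omega G$. The fresh vector $w$ is independent of the seed, the earlier sketches and the estimator's randomness. The new sketch $A_\rho Gw$ is a function of $(\rho,P_\rho w)$. This gives the required conditional independence of $K_q$.

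The covariance of the query is
$$\Sigma=GG^\top=\sigma^2\mathrm{Id}+\sum_\omega\pi(\omega)Z_\omega Z_\omega^\top .$$
Put $G^+=G^\top\Sigma^{-1}$ and $Y_\omega=G^+Z_\omega$. Then $GG^+=\mathrm{Id}$, the operator norm of $G^+$ is at most $1/\sigma$, and $G^+G$ is the orthogonal projection onto the row space of $G$. The four conditions in (3) hold for the following reasons.

- We have $A_\omega GY_\omega=A_\omega Z_\omega=0$, so $P_\omega Y_\omega=0$.
- We have $GU=\bar Z_{q-1}$, so $\bar Y=G^+GU$. The range of $P_\omega$ lies in the row space of $G$, so $P_\omega\bar Y=P_\omega U$.
- We have $\sum_\omega\pi(\omega)Y_\omega Y_\omega^\top\preceq G^+\Sigma(G^+)^\top=G^+G\preceq\mathrm{Id}$.
- Splitting into mean and variance gives $\sum_\omega\pi(\omega)\|Y_\omega\|_F^2\le\|\bar Y\|_F^2+\sigma^{-2}\sum_\omega\pi(\omega)\|D_\omega\|_F^2\le s+20d$. So we may take $L=21d/k$.

If the conditional probability of a miss is at most $p/4$, then Lemmas 4.2 and 4.1 show that the round satisfies (A) or (B), with $c=c(p^2/4)$.

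**The two budgets.** Let $\mathcal I_q$ and $\mathcal V_q$ be the values of $\mathcal I$ and $\mathcal V$ in round $q$, conditioned on $\mathcal F_{q-1}$. By the chain rule,
$$\mathbb E\sum_q\mathcal I_q=I(\rho;\mathcal F_{m_0})\le r .$$
Martingale increments are orthogonal, so (1) gives
$$\mathbb E\sum_q\mathcal V_q\le\sigma^{-2}\sum_q\mathbb E\|\bar Z_q-\bar Z_{q-1}\|_F^2\le\sigma^{-2}\,\mathbb E\|D_\rho\|_F^2\le d .$$
Let $N_A$ and $N_B$ count the rounds that satisfy (A) and (B). Since $s\ge k$,
$$\mathbb EN_A\le\frac{21\,dr}{ck^2},\qquad \mathbb EN_B\le\frac1c\min\Big\{r,\frac dk\Big\}.$$
Let $N'$ count the rounds that are preceded by no miss and have conditional miss probability above $p/4$. There is at most one first miss, so $\mathbb EN'\le4/p$.

If all rounds are regular and none is a miss, then $N_A+N_B+N'\ge m_0$. By Markov's inequality, this has probability at most $0.05$ once $C$ is large enough. So a miss occurs with probability at least $0.9$. ∎

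### 4.6 From linear to composable sketches

*Proof of Theorem 3.2.* Write $m=m_0$.

**An associated linear sketch.** Fix a seed value $\omega$. A *collision* is a nonzero vector $a-a'$, where $a,a'\in\{0,1\}^n$ have the same sketch. Let $\mathcal N$ be the real span of the collisions.

Any $d+1$ coordinates support a collision, by the pigeonhole principle. Some coordinate subspace is a complement of $\mathcal N$, and it contains no collision. Hence $\mathcal N$ has codimension at most $d$. Let $A_\omega$ be a $d\times n$ matrix with kernel $\mathcal N$. Choose a basis $(\zeta_j)$ of $\mathcal N$ consisting of collisions, and let $\mathcal L$ be the set of its integer combinations.

If $a-a'$ is a collision and $\|x\|_\infty\le W-1$, then composability shows that $x=(x-a')+a'$ and $(x-a')+a$ have the same sketch. This extends to integer vectors that differ by any element of $\mathcal L$:
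$$x-x'\in\mathcal L,\quad\|x\|_\infty,\|x'\|_\infty\le W-n-1\quad\Longrightarrow\quad\mathtt{Sketch}_\omega(x)=\mathtt{Sketch}_\omega(x'). \tag{10}$$
To see this, write $x'=x+\sum_jc_j\zeta_j$. Follow the points $x+\sum_j\lfloor\tau c_j\rfloor\zeta_j$ as $\tau$ goes from $0$ to $1$, making simultaneous jumps one at a time. Each step adds a collision, and each point is within $\ell_\infty$ distance $n$ of the segment from $x$ to $x'$.

**Simulation.** Put $R=50mn^2$ and $H=\sqrt n\,(R+1)$. For $v\in\mathbb R^n$, let $v^\perp$ be its projection onto $\mathcal N^\perp$, which can be computed from $A_\omega v$. Define
$$x=\lfloor Hv\rfloor+u,\qquad x'=\lfloor Hv^\perp\rfloor+u',$$
where $u$ and $u'$ are uniform on $\{-R,\dots,R\}^n$.

Rounding the coefficients of $H(v-v^\perp)$ in the basis $(\zeta_j)$ shows that $\lfloor Hv\rfloor-\lfloor Hv^\perp\rfloor\in\mathcal L+e$ for an integer vector $e$ with $\|e\|_\infty\le n$. We can couple $u$ and $u'$ so that $u'=u+e$, and hence $x-x'\in\mathcal L$, except with probability $n^2/(2R)=1/(100m)$.

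If moreover $\|v\|^2\le200mn$, then $x$ and $x'$ have $\ell_\infty$ norm at most $H\sqrt{200mn}+R+1\le W-n-1$. By (10) they have the same sketch.

Let $M$ be the given estimator. Define an estimator $M'$ for the linear sketch $A_\rho$: it forms $x'$ and passes $\mathtt{Sketch}_\rho(x')$ to $M$. Take the `Analyst` of Theorem 3.1 for $(A_\rho,M')$, and run it against $M$, submitting $x$ in place of each query $v$. In both runs, a vector outside $\mathcal X$ is replaced by $0$.

Every query satisfies $\mathbb E\|v\|^2\le2s\le2n$. So in the run against $M'$, all queries have $\|v\|^2\le200mn$ except with probability $0.01$. Coupling the two runs round by round, they have the same vectors $v$ and the same answers, with all $x\in\mathcal X$, except with probability $0.02$. Thus, with probability at least $0.88$, the run against $M$ contains a miss. Since $\|x/H-v\|\le1$, the omitted marked key is a heavy hitter of $x$. ∎

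## 5 A Robust Estimator with a Short Seed

Let $k,d\le n$, let $\delta\in(0,1/2)$, and let the *group size* $g$ divide $d$. Let $b$ be the power of two in $[900k,1800k)$. Set
$$\ell=\frac db,\qquad\Delta=10^{-3},\qquad\Lambda=\Big\lceil\ln\frac{4mn}\delta\Big\rceil,\qquad a=C_1\Lambda,\qquad\kappa=C_2\Lambda^2,\qquad\nu=\frac{\Delta\ell}{4\sqrt\Lambda}.$$
The constants $C_1,C_2,C_3$ are sufficiently large even integers, chosen in this order.

**The sketch.** We use $d$ buckets $\mu_1,\dots,\mu_d$ of width $b$, with $\kappa$-wise independent selectors and signs. With polynomial hashing, each bucket is described by a uniform string of $O(\kappa\Lambda)$ bits.

Split the buckets into $d/g$ groups of size $g$. Within a group, generate the strings $\kappa$-wise independently, as the values of one random polynomial of degree less than $\kappa$ over the field whose elements are these strings. Different groups are independent. The seed has $O(\Lambda^5d/g)$ bits.

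**The estimator.** On a query $v$, compute for every key $i$ and sign $\epsilon$ the count
$$F_{i,\epsilon}(v)=\#\{j\in[d]:\ \epsilon\,\mu_j[i]\langle\mu_j,v\rangle>0\}.$$
Add fresh $N(0,\nu^2)$ noise to each count. Report $i$ if one of its two noisy counts is at least $0.99\,\ell$. No state is kept between rounds.

**Theorem 5.1.** *Suppose that $\ell\ge C_3\Lambda^4\sqrt{gm}$. Then for every `Analyst`, with probability at least $1-\delta$, each of the $m$ answers has at most $50b$ keys and contains all heavy hitters.*

The proof is in Section 6.

**Corollary 5.2** (the tradeoff). *Let $\gamma$ and then $C'$ be sufficiently large constants. Suppose that $k\log^{C'}n\le d\le n/C'$ and $\log^{C'}n\le r\le d$. The largest number of rounds for which a linear sketch of size $d$ with an $r$-bit seed can be robust is*
$$\widetilde\Theta\Big(\min\Big\{r,\frac dk\Big\}+\frac{dr}{k^2}\Big).$$
*In the range of Corollary 3.3, the least value of $d+r$ that permits $m$ rounds is $\widetilde\Theta(\min\{n,k\sqrt m\})$. Both statements also hold for composable sketches with $n^7\le W\le n^{O(1)}$.*

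*Proof.* The impossibility statements are in Section 3. For the constructions we may assume $m\le n^2$ and $\delta=1/3$, so that $\Lambda=O(\log n)$.

A fresh `CountSketch` costs $O(k\log n)$ rows and $O(\log^2n)$ seed bits per round, which gives $\widetilde\Omega(\min\{r,d/k\})$ rounds. Alternatively, use $N=\Theta(r/\log^5n)$ groups of size $g=\lfloor d/N\rfloor$. Theorem 5.1 then allows any $m$ up to
$$\Omega\Big(\frac{(Ng/b)^2}{g\log^8n}\Big)=\Omega\Big(\frac{dr}{k^2\log^{13}n}\Big).$$
The better of these two constructions gives the first statement.

For the second, take $g=1$, or store the whole vector if that is smaller. On $\mathcal X$, each measurement fits in $O(\log n)$ bits, which gives the composable versions. ∎

## 6 Proofs for the robust estimator

By averaging, we may assume that the `Analyst` is deterministic. The constants can be chosen so that
$$16000\,mn(1+\Delta)^{-a}\le\frac\delta3,\qquad\kappa\ge\max\{a,50\},\qquad4me^{-\kappa}\le\Big(\frac\Delta b\Big)^a, \tag{11}$$
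$$a\le\Delta\ell,\qquad2\sqrt{\kappa(\ell+\kappa)}\le\frac{\Delta\ell}e,\qquad\nu^2\ge512\,\kappa^3agm. \tag{12}$$

### 6.1 Moment bounds

Write $\|X\|_{L_j}=(\mathbb E\|X\|^j)^{1/j}$. For $\kappa$-wise independent bounded random vectors $X_j$,
$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_{L_\kappa}\le2\sqrt\kappa\ \Big\|\sum_j\|X_j\|^2\Big\|_{L_{\kappa/2}}^{1/2}. \tag{13}$$
For independent vectors, this is symmetrization followed by the Khintchine–Kahane inequality. Since $\kappa$ is even, both sides depend only on $\kappa$-wise marginals.

A sum $X$ of $\kappa$-wise independent indicators satisfies $\mathbb EX^{j+1}\le(\mathbb EX+j)\,\mathbb EX^j$ for $j<\kappa$. Therefore
$$\|X\|_{L_{\kappa/2}}\le\mathbb EX+\kappa. \tag{14}$$

### 6.2 Correctness given accurate counts

Let $\mathrm{top}(v)$ be the $\min\{n,50b\}$ keys of largest magnitude, with ties broken by index. The *ideal run* uses the same buckets and noise as the real run. However, it releases only the noisy counts of the keys in $\mathrm{top}(v_q)$, and forms its answer from these.

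**Lemma 6.1.** *Suppose that in the ideal run all $2mn$ noise values have magnitude at most $\Delta\ell$, and*
$$|F_{i,\epsilon}(v_q)-\ell\,p^\epsilon(v_q,i)|\le4\Delta\ell\qquad\text{for all }q\in[m],\ i\in[n],\ \epsilon\in\{-1,1\}. \tag{15}$$
*Then the two runs have the same queries and answers, and the conclusion of Theorem 5.1 holds.*

*Proof.* We use induction on $q$ and Lemma 2.4. A key outside $\mathrm{top}(v_q)$ has noisy counts at most $(59/60+5\Delta)\ell<0.99\,\ell$, so the real run does not report it either. A heavy hitter has a noisy count of at least $(399/400-5\Delta)\ell>0.99\,\ell$, so it is reported. ∎

### 6.3 Hiding a few groups

Let $P$ be the joint law of the buckets and the released values in the ideal run. Let $\Gamma\subseteq[d]$ be a union of at most $a$ groups. Define $Q_\Gamma$ in the same way as $P$, except that the contribution of $\Gamma$ to each released count is replaced by $|\Gamma|\,p^\epsilon(v_q,i)/b$. Under $Q_\Gamma$, the buckets in $\Gamma$ are independent of the queries.

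**Lemma 6.2.** *Every event $\mathcal E$ satisfies $P(\mathcal E)\le3Q_\Gamma(\mathcal E)+4me^{-\kappa}$.*

*Proof.* Let $X_q$ be the vector, indexed by $\mathrm{top}(v_q)\times\{-1,1\}$, of the actual contributions of $\Gamma$ minus their replacements. It is a function of the buckets and the values released before round $q$.

Work under $Q_\Gamma$ and condition on $v_q$. Then $X_q$ is a centered sum of at most $ag$ vectors of indicators, one per bucket, and these vectors are $\kappa$-wise independent. The squared norm of each vector is at most the number of keys of $\mathrm{top}(v_q)$ that its bucket selects. That number has mean at most $50$. By (13), (14) and Minkowski's inequality,
$$\|X_q\|_{L_\kappa}\le2\sqrt{\kappa\,ag\,(50+\kappa)}\le2\sqrt2\,\kappa\sqrt{ag}.$$
Let $\mathcal B$ be the event that $\|X_q\|>8\kappa\sqrt{ag}$ for some $q$. Markov's inequality gives $Q_\Gamma(\mathcal B)\le me^{-\kappa}$.

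Put $X_q'=X_q$ if $\|X_q\|\le8\kappa\sqrt{ag}$, and $X_q'=0$ otherwise. Let $P'$ be the law of the run that adds $X_q'$, in each round $q$, to the values that the $Q_\Gamma$ rule would release. The densities of $P$ and $P'$ agree outside $\mathcal B$. Hence $P(\mathcal E\cup\mathcal B)=P'(\mathcal E\cup\mathcal B)$.

Let $\xi_q$ be the noise in the values released in round $q$ under $P'$. Then
$$\ln\frac{dP'}{dQ_\Gamma}=\sum_q\frac{\langle X_q',\xi_q\rangle}{\nu^2}+\sum_q\frac{\|X_q'\|^2}{2\nu^2}.$$
By (12), we always have $\sum_q\|X_q'\|^2/\nu^2\le1/(8\kappa)$. So the second sum is below $1/2$. The first is a martingale with conditionally Gaussian increments and total conditional variance at most $1/(8\kappa)$. It exceeds $1/2$ with probability at most $e^{-\kappa}$. Therefore
$$P(\mathcal E)\le P'(\mathcal E\cup\mathcal B)\le e\,Q_\Gamma(\mathcal E\cup\mathcal B)+e^{-\kappa}\le3Q_\Gamma(\mathcal E)+4me^{-\kappa}.\qquad∎$$

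### 6.4 Accuracy of the counts

*Proof of Theorem 5.1.* We verify the assumptions of Lemma 6.1. Fix $q$, $i$ and $\epsilon$. Let $f$ be one of the following two predicates of a bucket $\mu$:

- *Aligned:* $\epsilon\,\mu[i]\langle\mu,v_q\rangle>0$.
- *Misaligned:* $\mu[i]\ne0$ and $\epsilon\,\mu[i]\langle\mu,v_q\rangle\le0$.

Let $F$ be the number of sketch buckets that satisfy $f$. Let $\bar F\le\ell$ be $d$ times the probability that a fresh bucket satisfies $f$. Note that $\bar F$ depends on $v_q$.

Fix $y\in\{\Delta\ell,2\Delta\ell,\dots,\ell\}$ and a set of $a$ buckets. Let $\mathcal E$ be the event that $\bar F\le y$ and all of these buckets satisfy $f$. Let $\Gamma$ be the union of their groups. Under $Q_\Gamma$, the $a$ buckets are independent of one another and of $v_q$, so $Q_\Gamma(\mathcal E)\le(y/d)^a$. Since $y/d\ge\Delta/b$, Lemma 6.2 and (11) give $P(\mathcal E)\le4(y/d)^a$. Summing over all sets of $a$ buckets,
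$$\mathbb E_P\Big[\binom Fa\mathbf 1\{\bar F\le y\}\Big]\le\frac{4y^a}{a!}.$$
If $F\ge y+2\Delta\ell$, then (12) gives $a!\binom Fa\ge(y+\Delta\ell)^a\ge(1+\Delta)^ay^a$. Thus
$$P\big(\bar F\le y\text{ and }F\ge y+2\Delta\ell\big)\le4(1+\Delta)^{-a}.$$
Take a union bound over the $4mn$ predicates and the $1000$ values of $y$. By (11), except with probability $\delta/3$, every predicate satisfies
$$F\le\bar F+3\Delta\ell. \tag{16}$$

The number of buckets that select a given key does not depend on the queries, and has mean $\ell$. By (12), (13), (14) and Markov's inequality, it is at least $(1-\Delta)\ell$ for all keys, except with probability $ne^{-\kappa}\le\delta/3$.

For the aligned predicate, (16) gives the upper bound in (15). Subtracting (16) for the misaligned predicate from the number of buckets that select $i$ gives the lower bound.

Finally, some noise value exceeds $\Delta\ell$ in magnitude with probability at most $4mn\,e^{-8\Lambda}\le\delta/3$. Lemma 6.1 completes the proof. ∎
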